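# Counting the Votes: When Does Penalized Probabilistic PCA Find the Effective Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the voting estimator of Deng and Craiu recovers the effective dimension of a growing sample. The estimator returns the dimension that maximizes a penalized likelihood over the longest logarithmic range of the tuning parameter. For $n$ subjects, $m$ Gaussian features and a fixed number of comparable spikes of total strength $\theta$, it is consistent if and only if $m\theta^2/n^{8/3}\to\infty$. Its limiting success probability is an explicit tail probability of the first gap of the Airy point process, and when it fails it returns $n-1$. Discarding fits with imaginary loadings lowers the exponent from $8/3$ to exactly $2$. Linearizing the criterion lowers it to $1$, which is optimal. The proofs use a bound on ratios of gaps between noise eigenvalues that is uniform in $n$, $m$ and the spike strengths. This bound also gives an estimator that reaches the spectral detection threshold with no tuning constant and no cap on the dimension.

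**Keywords:** Airy point process; Effective dimension; Eigenvalue gaps; Penalization; Probabilistic principal component analysis; Spiked covariance; Voting.

## 1 Introduction

Let $m$ independent features be measured on $n$ subjects, with

$$
\mathbf y_1,\dots,\mathbf y_m\sim N(0,\ WW^T+\sigma^2I_n),\qquad \operatorname{rank}(W)=K^*. \tag{1}
$$

This is the probabilistic principal component analysis (PPCA) model of Tipping and Bishop [23], and the target is the effective dimension $K^*$. Deng and Craiu [8, 9] penalize the profile likelihood and avoid choosing the tuning parameter. Every value on a geometric grid votes for the dimension it selects, and the dimension with the most votes is reported.

Their justification keeps $n$ fixed and lets $m\to\infty$. It shows that a Taylor approximation to the vote for $K^*$ diverges [8, Lemma 5]. In their applications, however, $n$ is in the hundreds, so $K^*$ has hundreds of competitors. We ask how much signal it needs to beat all of them, and which dimension wins when it does not.

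Such questions are well studied for criteria with a prescribed penalty. Bai, Choi and Fujikoshi [3] treat AIC and BIC when $n$ and $m$ grow proportionally, and Drton, McCormack and Windisch [10] treat the singular BIC. In that regime a spike separates from the noise once its strength exceeds $\sqrt{n/m}$ [6, 7]. Below this level the law of the eigenvalues is contiguous to that of pure noise [21]. The estimators of [16, 22] work down to this level by means of a calibrated threshold.

Other methods avoid calibration. Hallin and Liška [14] and Auer and Gervini [2] look for ranges of the penalty over which the selected dimension is stable, and are the closest precursors of the vote. Ahn and Horenstein [1] and Onatski [20] use ratios of eigenvalues or of their gaps, up to a chosen maximal dimension. We know of no earlier threshold or limit law for the vote with growing $n$.

We find both. The outcome depends on the gap between the two *smallest* sample eigenvalues. With spikes of constant size, the vote needs $m\gg n^{8/3}$ features, although $m$ of order $n$ is enough for other methods. We trace this loss to two separate causes and remove each.

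Section 2 defines the vote and two variants. Section 3 gives their thresholds. Section 4 presents the gap inequality behind the proofs and applies it to a second estimator. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

## 2 Voting in Penalized PPCA

### 2.1 Notation

Write $r=K^*$. Let $\theta_1\ge\dots\ge\theta_r>0$ be the nonzero eigenvalues of $WW^T/\sigma^2$, and set

$$
\theta=\sum_{i\le r}\theta_i,\qquad \epsilon=\sqrt{n/m},\qquad \phi(x)=x-1-\log x .
$$

Let $\lambda_1>\dots>\lambda_n$ be the eigenvalues of $S=m^{-1}\sum_j\mathbf y_j\mathbf y_j^T$, rescaled to sum to $n$. For $0\le K<n$, put

$$
\hat\sigma_K^2=\frac1{n-K}\sum_{i>K}\lambda_i,\qquad L_K=-\log\hat\sigma_K^2 .
$$

**Assumption A.** The rank $r\ge1$ is fixed and $n\to\infty$. For some constants $\epsilon_0<1$ and $\kappa$, we have $\epsilon\le\epsilon_0$, $\theta_1\le\kappa\theta_r$ and $\theta\le\kappa n$.

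Otherwise $m$ and the spikes may depend on $n$ in any way. The signal may be undetectable or may explain a fixed share of the variance. An estimator is *consistent* if it equals $K^*$ with probability tending to one.

### 2.2 A Brief Review of the Penalized Criterion

Up to the factor $-m/2$ and an additive constant, the criterion of [8] at dimension $K$, residual variance $s$ and tuning parameter $\delta$ is

$$
F(K,s)=\sum_{i>K}\phi(\lambda_i/s)+\delta K\log(1/s). \tag{2}
$$

For $\delta K<n-K$, it is minimized over $s$ at

$$
s_K=\frac{\hat\sigma_K^2}{1-\delta K/(n-K)} .
$$

We write $F_K(\delta)=F(K,s_K)$. The conditions $s_K<1$ and $s_K<\lambda_K$ are equivalent to $\delta<e_K$ and $\delta<h_K$, respectively, where

$$
e_K=\frac{n-K}{K}(1-\hat\sigma_K^2),\qquad h_K=\frac{n-K}{K}\Big(1-\frac{\hat\sigma_K^2}{\lambda_K}\Big).
$$

The first condition is imposed in [8, Remark 7]. The second makes the fitted singular values $\sqrt{\lambda_i-s_K}$, $i\le K$, real and positive.

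To first order in $\delta$, $F_K(\delta)$ equals $F_K(0)+\delta KL_K$. The linearized criteria for $K-1$ and $K$ cross at

$$
u_K=\frac{G_K}{D_K},\qquad G_K=F_{K-1}(0)-F_K(0),\qquad D_K=KL_K-(K-1)L_{K-1}.
$$

Up to scaling, these are the Taylor endpoints of [8, Lemma 4]. The grid starts at the last of them, $u_{n-1}$ [8, Section 6.5].

### 2.3 Three Ways to Count the Votes

Given a set of candidates at each $\delta$, the candidate minimizing $F_K(\delta)$ *wins* at $\delta$. The vote for $K$ is

$$
V_K=\int_{u_{n-1}}^\infty \mathbf 1\{K\text{ wins at }\delta\}\,\frac{d\delta}{\delta}. \tag{3}
$$

- **Rule 1 (Deng and Craiu).** The candidates are the $K\in\{1,\dots,n-1\}$ with $\delta<e_K$.
- **Rule 2 (real loadings).** The candidates must also satisfy $\delta<h_K$.
- **Rule 3 (linearized).** In place of (3), $V_K=\log(u_K/u_{K+1})$ for $1\le K\le n-2$.

Let $\tilde K_1,\tilde K_2,\tilde K_3$ be the respective maximizers of $V_K$, with ties broken arbitrarily.

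**Remark 1.** The proofs compare each winning set with a union of at most three intervals. The results therefore also hold for any geometric grid whose logarithmic spacing tends to zero. Stopping the grid at $u_1$ changes none of them, because Lemmas 1 and 2 give $u_1\ge cne_1/(1+e_1)$.

## 3 Consistency Thresholds

### 3.1 The Original Vote

Let $\gamma$ be the distance between the two largest points of the $\beta=1$ Airy point process, normalized so that its largest point has the Tracy–Widom law. Define

$$
A(\epsilon)=4(2-\epsilon)(1-\epsilon)^{2/3}\,\frac{\phi\{(1+\epsilon)^2\}}{\epsilon^2},\qquad A(0+)=16 .
$$

**Proposition 1.** *Under Assumption A, $P(\tilde K_1\in\{K^*,n-1\})\to1$ and*

$$
P(\tilde K_1=K^*)=P\Big(\gamma>A(\epsilon)\,\frac{K^*n^{8/3}}{m\theta^2}\Big)+o(1). \tag{4}
$$

*In particular, $\tilde K_1$ is consistent if and only if $m\theta^2/n^{8/3}\to\infty$.*

*Proof.* See Appendix A.2.

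**Remark 2.** Near the threshold, $K^*$ collects about $\log(m\theta^2/n^2)$ votes. The dimension $n-1$ collects about $\frac23\log n$, which is the log-ratio of the width of the noise spectrum to its first gap. Equating the two gives the exponent $8/3$. When $m\asymp n$, the condition is $\theta\gg n^{5/6}$. It always holds when the signal explains a fixed share of the variance, as in the simulation designs of [8].

**Remark 3.** The set of $\delta$ won by $n-1$ need not be an interval, contrary to the description in [8, Remark 7]. If $\lambda_{n-1}<1$, then (2) shows that $n-2$ beats $n-1$ at $\delta=h_{n-1}$. In the regime of Lemma 4, $n-1$ wins again on almost all of $(h_{n-1},e_{n-1})$, where its last fitted singular value is imaginary.

### 3.2 Requiring Real Loadings

Rule 2 removes these votes, but a second obstruction remains.

**Proposition 2.** *Let Assumption A hold.*

*(a) $\tilde K_2$ is consistent if and only if $m\theta^2/n^2\to\infty$.*

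*(b) Suppose that $n\ll m\theta^2\ll n^2$, $r\ge2$ and $\limsup\theta_2/\theta_1<(r-1)/(r+1)$. Then Rules 1 and 2 return $K^*$ with probability tending to zero, even if the candidates are restricted to $K\le K_{\max}$, for any $K_{\max}>K^*$.*

*Proof.* See Appendix A.3.

**Remark 4.** In case (b) the penalty is too weak to exclude the first noise component. The dimension $K^*$ wins only when $K^*+1$ is not a candidate. Its vote then tends to $\log(1+1/K^*)$, although the spikes are far outside the noise spectrum.

### 3.3 The Linearized Vote

**Proposition 3.** *Under Assumption A, $\tilde K_3$ is consistent if and only if $m\theta^2/n\to\infty$. If the maximization is restricted to $K\le n/2$, it suffices that $m\theta^2\ge Cn$, where $C$ depends only on $r,\kappa,\epsilon_0$.*

*Proof.* See Appendix A.4.

**Remark 5.** The Taylor endpoints were introduced in [8] to analyse the vote, but used directly they need far less signal than the vote does. By [21], no estimator based on the eigenvalues can improve on the order $m\theta^2\asymp n$ when $n/m$ tends to a positive limit.

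## 4 A Gap Inequality and an Application

The vote for a dimension $K$ is controlled by

$$
\rho_K=\frac{\lambda_K-\hat\sigma_K^2}{\lambda_{K+1}-\hat\sigma_K^2}>1,\qquad 1\le K\le n-2 .
$$

The next result bounds these ratios simultaneously for all $K>K^*$. Write $x_j=\lambda_{n+1-j}$ for the eigenvalues in increasing order.

**Proposition 4.** *In model (1), let $r\ge0$, $n\ge r+3$ and $m\ge n+1$, with arbitrary spikes. There are constants $c_r,C_r>0$, depending only on $r$, such that the following hold.*

*(a) For $1\le k<j\le n-r-1$ and $M>0$,*

$$
P\{x_{j+1}-x_j>M(x_j-x_{j-k})\}\le C_r(4/M)^{k+1}.
$$

*(b) For $M\ge2$,*

$$
P\Big(\max_{r<K\le n-2}\rho_K\ge M\Big)\le \frac{C_r}{M^2},\qquad
P(\rho_{n-2}\ge M\mid x_1+x_2,x_3,\dots,x_n)\ge \frac{c_r}{M^2}.
$$

*Proof.* See Appendix A.5.

Tail bounds for individual gaps are known for Wigner matrices [19] and for $\beta$-ensembles [15]. Here the gaps are compared with each other. No local scale is needed, and one bound covers the bulk and both edges in the presence of spikes.

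As an application, we maximize Onatski's gap ratio [20] over the whole spectrum.

**Proposition 5.** *Let $\epsilon\to\bar\epsilon\in(0,1)$, and let $\theta_1\ge\dots\ge\theta_r>\bar\epsilon$ be fixed, with $r\ge1$ and ties allowed. Then*

$$
\arg\max_{1\le K\le n-2}\ \frac{\lambda_K-\lambda_{K+1}}{\lambda_{K+1}-\lambda_{K+2}}
$$

*is consistent.*

*Proof.* See Appendix A.6.

This attains the exact detection threshold without a critical value, a noise estimate or a maximal dimension.

## 5 Discussion

The three ways of counting are consistent exactly when $m\theta^2/n^\alpha\to\infty$, with $\alpha=8/3$, $2$ and $1$. An analysis with fixed $n$ cannot distinguish these conditions. The first loss comes from fits with imaginary loadings, and the second from a penalty that vanishes as the fitted residual variance approaches one.

The results assume Gaussian data, $m>n$ and a fixed number of comparable spikes. We normalize the trace of $S$, as the derivations in [8] do. Their algorithm also scales each subject to unit variance. This generally makes the noise non-isotropic and is not covered here. We have analysed the rule as specified in [8], not its software implementation or later variants. We report no simulations, and since the scales in the proof are separated by small powers of $n$, formula (4) may be inaccurate for moderate $n$.

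## Appendix

### A.1 Notation and Cited Results

The propositions are proved first, followed by the four lemmas they use. The proof of Proposition 4 uses no lemma. Proposition 4 and Lemma 1 are non-asymptotic. Elsewhere, inequalities between random quantities are asserted with probability tending to one. Constants $c,C>0$ depend only on $r,\kappa,\epsilon_0$, and $X\sim Y$ means that $X/Y\to1$ in probability.

We use

$$
R=\frac{m\theta^2}{n^2},\qquad q=\frac{\lambda_{n-1}}{\lambda_n}-1,\qquad \phi_+=\phi\{(1+\epsilon)^2\}\asymp\epsilon^2,
$$

so that $\theta=\epsilon\sqrt{nR}$. We also put

$$
T_K=\sum_{i>K}\lambda_i,\qquad E_K=\sum_{i\le K}(\lambda_i-1)=Ke_K,\qquad \Pi_K=F_K(\delta)-F_K(0).
$$

Since $\phi(1+b)=b^2\int_0^1t(1+bt)^{-1}dt$, for $a\ge1$ and $b>0$ we have

$$
\phi(1+ab)\le a^2\phi(1+b),\qquad \phi(1+b)\asymp b^2/(1+b). \tag{5}
$$

By invariance we take $\sigma^2=1$ and $\Sigma=\operatorname{diag}(1+\theta_1,\dots,1+\theta_r,1,\dots,1)$. Then $S=\Sigma^{1/2}ZZ^T\Sigma^{1/2}/m$, where $Z$ is an $n\times m$ standard Gaussian matrix. The eigenvalues of $S$ are $\ell_1>\dots>\ell_n$, with mean $\bar\ell$, so $\lambda_i=\ell_i/\bar\ell$. Those of $ZZ^T/m$ are $\mu_1<\dots<\mu_n$.

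We use the following published results.

**(R1)** [12, Theorems I.2.2 and I.2.3]. Let $n\to\infty$ with $\epsilon\le\epsilon_0<1$, and put $\varsigma=\epsilon(1-\epsilon)^{4/3}n^{-2/3}$. For fixed $k$, the variables $\{(1-\epsilon)^2-\mu_i\}/\varsigma$, $i\le k$, converge jointly to the $k$ largest Airy points, which have a joint density. Also $\mu_{n-k}=(1+\epsilon)^2+O_P(\epsilon n^{-2/3})$ for fixed $k\ge0$.

**(R2)** By (R1) and the Marchenko–Pastur law [17], or the semicircle law [5] when $\epsilon\to0$, for $k=o(n)$ we have

$$
\mu_{1+k}=(1-\epsilon)^2+o_P(\epsilon),\qquad \mu_{n-k}=(1+\epsilon)^2+o_P(\epsilon).
$$

**(R3)** [13, Theorem 2.6, multiplicity $1/2$]. For $a,b\in\mathbb R^N$ with non-increasing coordinates, and with constants depending only on $N$,

$$
\int_{O(N)}e^{\operatorname{tr}\{O\operatorname{diag}(a)O^T\operatorname{diag}(b)\}}dO\asymp e^{\sum_i a_ib_i}\prod_{i<k}\{1+(a_i-a_k)(b_i-b_k)\}^{-1/2}.
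$$

**(R4)** [7, 4]. In the setting of Proposition 5, for $i\le r$,

$$
\ell_i\to(1+\theta_i)(1+\bar\epsilon^2/\theta_i)>(1+\bar\epsilon)^2 .
$$

Within a group of equal spikes, the gaps multiplied by $\sqrt m$ converge to those of a multiple of a Gaussian orthogonal ensemble matrix.

### A.2 Proof of Proposition 1

By Lemma 1(d) and Proposition 4(b), under Rules 1 and 2,

$$
\max_{r<K\le n-2}V_K=O_P(1). \tag{6}
$$

Passing to subsequences, assume that $\epsilon$ converges and that $R/n^{2/3}\to\tau\in[0,\infty]$.

*Case $\tau=\infty$.* Lemma 3(a) gives $V_r\ge\log R-C$ and $V_K\le C$ for $K<r$. Put $B=(1-\lambda_n)/q$. By Lemma 2(a,c), $L_{n-1}\le C(1-\lambda_n)$ and

$$
B=O_P(n^{2/3}+n^{1/6}\sqrt R). \tag{7}
$$

By Lemma 2(d),

$$
e^{V_{n-1}}\le1+e_{n-1}/u_{n-1}=O_P(1+B+B^2/n)=o_P(R).
$$

Hence $r$ has the largest vote.

*Case $\tau<\infty$.* Now $R=o(n)$. By Lemma 4, $n-1$ wins on all of $[u_{n-1},e_{n-1})$ except a set of logarithmic length $o_P(1)$. Lemma 2(b,c,d) therefore gives

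$$
e^{V_{n-1}}\sim\frac{2\epsilon(2-\epsilon)}{q},\qquad V_{n-1}=\tfrac23\log n+O_P(1).
$$

If $\tau=0$, Lemma 3(c) and (6) show that $n-1$ has the largest vote.

If $0<\tau<\infty$, all votes other than $V_r$ and $V_{n-1}$ are uniformly $O_P(1)$, by Lemma 3(a) and (6). Lemmas 3(b) and 2(c) give

$$
e^{V_r-V_{n-1}}\sim\frac{\theta^2}{2rn\phi_+}\cdot\frac{\gamma_n}{2(2-\epsilon)(1-\epsilon)^{2/3}n^{2/3}}
=\frac{m\theta^2}{A(\epsilon)\,r\,n^{8/3}}\,\gamma_n ,
$$

where $\gamma_n\to\gamma$ in distribution. The law of $\gamma$ is continuous and carried by $(0,\infty)$, so (4) follows in all cases.

For the last assertion we need $P(\gamma\le t)>0$ for every $t>0$. By (R1), choose $b$ such that $P(2\mu_3-\mu_1-\mu_2\le b\varsigma)\ge1/2$ for large $n$. Proposition 4(b), with $r=0$ and $M=\max(2,b/t)$, gives $P(\mu_2-\mu_1\le t\varsigma)\ge c_0/(2M^2)$. Letting $n\to\infty$ completes the proof. ∎

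### A.3 Proof of Proposition 2

(a) Let $R\to\infty$. The bound (7) still holds, so by Lemma 2(d), Rule 2 has

$$
e^{V_{n-1}}\le1+h_{n-1}/u_{n-1}=O_P(1+B/n)=o_P(R).
$$

Consistency follows from Lemma 3(a) and (6).

Conversely, let $R$ be bounded along a subsequence. By Lemma 3(c), $V_r$ is at most a constant. By Lemma 2(b,d), $\lambda_{n-2}<1$ and $u_{n-1}<h_{n-1}$. Thus $[h_{n-1},h_{n-2})$ lies in the grid, and $n-2$ is the largest candidate there. Lemma 4 gives

$$
V_{n-2}\ge\log\frac{h_{n-2}}{h_{n-1}}-o_P(1),\qquad
\frac{h_{n-2}}{h_{n-1}}=\frac{n-1}{n-2}\,\frac{\lambda_{n-1}}{\lambda_{n-2}}\,\rho_{n-2}\ge c\rho_{n-2}.
$$

By Proposition 4(b), $P(V_{n-2}>V_r)$ stays bounded away from zero.

(b) Here $R\to0$ and $\theta/\epsilon\to\infty$. Lemma 3(c) gives $V_K=\log(e_K/e_{K+1})$ for $K\le r$, with or without the cap. By Lemma 2(b),

$$
V_1=\log\frac{2\theta_1}{\theta_1+\theta_2}+o_P(1),\qquad V_r=\log\frac{r+1}{r}+o_P(1).
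$$

The condition on $\theta_2/\theta_1$ makes $V_1>V_r$. ∎

### A.4 Proof of Proposition 3

By Lemma 1(a) and (5), $G_K\le\rho_K^2G_{K+1}$. For $1\le K\le n-2$,

$$
\hat\sigma_K^2-\hat\sigma_{K+1}^2=\frac{\lambda_{K+1}-\hat\sigma_K^2}{n-K-1}\le3\,\frac{\lambda_K-\hat\sigma_K^2}{n-K+1}=3(\hat\sigma_{K-1}^2-\hat\sigma_K^2).
$$

All $\hat\sigma_K^2$ lie in $[c,1]$, so $L_{K+1}-L_K\le C(L_K-L_{K-1})$. Since $D_K=L_{K-1}+K(L_K-L_{K-1})$, this gives $D_{K+1}\le CD_K$. Hence

$$
u_K/u_{K+1}\le C\rho_K^2,\qquad 1\le K\le n-2. \tag{8}
$$

Let $\theta\ge C_0\epsilon$, with $C_0\ge1$ as in Lemma 2(a). For $K<r$ we have $\rho_K\le(\lambda_1-1)/(\lambda_r-1)\le C$. Using $D_{r+1}\ge L_r\ge D_r/r$ and Lemma 1(a),

$$
\frac{u_r}{u_{r+1}}\ge\frac{\phi(\lambda_r)}{r\,\phi(\lambda_{r+1}/\lambda_n)}\ge\frac{c\,\theta^2}{(1+\theta)\epsilon^2}\ge\frac{c\,\theta}{2\epsilon}.
$$

With (8) and Proposition 4(b), this proves consistency when $\theta/\epsilon\to\infty$. By (10) below, with $M=8$, we have $\max_{r<K\le n/2}\rho_K\le17$. This proves the statement about the restricted rule.

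Conversely, let $\theta/\epsilon$ be bounded along a subsequence. By Lemma 2(a,b), $\rho_r\le(\lambda_1-1)/(\lambda_{r+1}-1)$ is at most a constant. By (8), so is $V_r$.

Write $\rho=\rho_{n-2}$, so that $\lambda_{n-2}-\hat\sigma_{n-2}^2=\rho q\lambda_n/2$. Lemma 1(a) gives $G_{n-2}\ge c\rho^2q^2$. Lemma 2(a,c) gives $D_{n-2}\le C(\epsilon+n\rho q)\le Cn\rho q$. Since $u_{n-1}\sim q/(2n)$, we obtain $V_{n-2}\ge\log(c\rho)$. By Proposition 4(b), $P(V_{n-2}>V_r)$ stays bounded away from zero. ∎

### A.5 Proof of Proposition 4

The statements are scale-free, so we take $x_j=\ell_{n+1-j}$. The joint density of the $x_i$ is proportional to [18, Theorem 3.2.18]

$$
H(x)\prod_ix_i^{(m-n-1)/2}e^{-mx_i/2}\prod_{i<k}(x_k-x_i),\qquad
H(x)=\int_{O(n)}e^{\operatorname{tr}\{O\Omega O^T\operatorname{diag}(x)\}}dO .
$$

Here $\Omega=\frac m2(I-\Sigma^{-1})$ is positive semi-definite of rank $r$.

*Step 1: the effect of the spikes.* Fix the top coordinates $\ell_1,\dots,\ell_r$, and regard $H$ as a function of one other coordinate $t$. We claim that for $t\le t'<\ell_r$,

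$$
1\le\frac{H(t')}{H(t)}\le C_r\prod_{l\le r}\Big(\frac{\ell_l-t}{\ell_l-t'}\Big)^{1/2}. \tag{9}
$$

For $r=0$, $H$ is constant. In general, the left inequality holds because $O\Omega O^T$ has a non-negative diagonal.

For the right inequality, replace $O$ by $O'O$, where $O'\in O(r+1)$ acts on the coordinates of $\ell_1,\dots,\ell_r,t$, and integrate over $O'$ first. The corresponding block of $O\Omega O^T$ has rank at most $r$, so its eigenvalues are $a_1\ge\dots\ge a_r\ge a_{r+1}=0$. By (R3), the inner integral is comparable to

$$
\prod_{l\le r}\{1+a_l(\ell_l-t)\}^{-1/2}
$$

times a factor free of $t$. It therefore satisfies the right inequality in (9). Integrating over $O$ proves the claim.

*Step 2: the conditional law of one gap.* Fix $1\le j\le n-r-1$. Condition on $p=(x_j+x_{j+1})/2$ and on all the other eigenvalues. Write $x_j=p-g$, $x_{j+1}=p+g$ and $v=g^2$. With $x_0=0$, the range of $v$ is $(0,v_0)$, where

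$$
v_0=\min(p-x_{j-1},\,x_{j+2}-p)^2 .
$$

Put $b_l=\ell_l-p\ge\sqrt{v_0}$ for $l\le r$. The change of variable absorbs the factor $x_{j+1}-x_j$. The density of $v$ on $(0,v_0)$ is thus proportional to $\psi(v)w(v)$, where

$$
w(v)=\Big(1-\frac v{p^2}\Big)^{(m-n-1)/2}\prod_{\substack{i\le n-r\\ i\ne j,j+1}}\Big(1-\frac v{(p-x_i)^2}\Big),
$$

$$
\psi(v)=\frac{H(p-g,p+g)}{H(p,p)}\prod_{l\le r}\Big(1-\frac v{b_l^2}\Big).
$$

By (9), the ratio of the $H$'s lies between $C_r^{-1}2^{-r/2}$ and $C_r\prod_l(1-g/b_l)^{-1/2}$. After adjusting the constants, $\psi\le C_r$ on $(0,v_0)$ and $\psi\ge c_r$ on $(0,v_0/2)$.

The function $w$ is non-increasing, so at least half of its mass lies in $(0,v_0/2)$. Let $Q$ be the law with density proportional to $w$. It follows that the conditional law of $v$ is at most $C_rQ$ everywhere, and at least $c_rQ$ on $(0,v_0/2)$.

*Step 3: part (a).* Put $d=p-x_{j-k}$, and extend $w$ by zero beyond $v_0\le d^2$. The $k$ factors of $w$ with $j-k\le i<j$ have $p-x_i\le d$. Hence $w(v)(1-v/d^2)^{-k}$ is non-increasing on $(0,d^2)$. By likelihood-ratio ordering,

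$$
Q(v>\alpha^2d^2)\le(1-\alpha^2)^{k+1},\qquad 0<\alpha<1 .
$$

The event in (a) is $2g>M(d-g)$. It corresponds to $\alpha=M/(M+2)$, for which $1-\alpha^2\le4/M$.

*Step 4: part (b).* For $r<K\le n-2$, put $j=n-K$ and $k=\lfloor j/2\rfloor$. Then $\rho_K-1=(x_{j+1}-x_j)/(x_j-\hat\sigma_K^2)$ and $x_j-\hat\sigma_K^2\ge(x_j-x_{j-k})/2$. Part (a) gives

$$
P(\rho_K>1+2M)\le C_r(4/M)^{\lfloor (n-K)/2\rfloor+1}. \tag{10}
$$

Summing over $K$ for $M\ge8$, and enlarging $C_r$ to cover smaller $M$, proves the first bound.

For the second, take $j=1$. Then $\rho_{n-2}=(x_3-p)/g$, which is at least $M$ when $v\le v_0/M^2$. This event lies in $(0,v_0/2)$, and its $Q$-probability is at least $M^{-2}$ because $w$ is non-increasing. ∎

### A.6 Proof of Proposition 5

By Proposition 4(a) with $k=1$ and a union bound, the largest ratio over $K>r$ is $O_P(n^{1/2})$. By (R4), the ratios with $K\le r-2$ are also $O_P(n^{1/2})$.

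By (R1) and the interlacing (11) below, $\ell_{r+1}$ and $\ell_{r+2}$ are both $(1+\epsilon)^2+O_P(n^{-2/3})$. By (R4), $\ell_r-\ell_{r+1}$ then has a positive limit. The ratio at $K=r-1$ is therefore bounded, while the reciprocal of the ratio at $K=r$ is $O_P(n^{-2/3})$. Since $2/3>1/2$, the maximum is at $r$. ∎

### A.7 Proof of Lemma 1

**Lemma 1.** *Let $\lambda_1>\dots>\lambda_n>0$ sum to $n$.*

*(a) $\phi(\lambda_K/\hat\sigma_{K-1}^2)\le G_K\le\phi(\lambda_K/\hat\sigma_K^2)$. In particular, $G_K\ge\phi(\lambda_K)$ if $\lambda_K\ge1$.*

*(b) For $\delta<e_K$,*

$$
\Pi_K=\int_0^{\delta K}\log\Big(1+\frac{E_K-w}{T_K}\Big)dw,\qquad
\delta KL_K\Big(1-\frac{\delta}{2e_K}\Big)\le\Pi_K\le\delta KL_K .
$$

*(c) $L_K$ increases with $K$, while $e_K$ and $h_K$ decrease. Moreover $e_{K+1}\ge e_K/4$.*

*(d) Under Rules 1 and 2, $V_K\le\log(64\rho_K^3)$ for $2\le K\le n-2$.*

*Proof.* (a) At $\delta=0$ we have $F(K-1,s)-F(K,s)=\phi(\lambda_K/s)$. Evaluate this at the two minimizers, $\hat\sigma_{K-1}^2$ and $\hat\sigma_K^2$.

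(b) Integrate $F_K'(\delta)=K\log(1/s_K)$. The displayed integrand is concave and decreases from $L_K$ at $w=0$ to $0$ at $w=E_K$, which gives the bounds.

(c) The mean $\hat\sigma_K^2$ decreases with $K$, and $e_K+1$ is the mean of $\lambda_1,\dots,\lambda_K$. Also

$$
h_{K+1}=\frac{n-K}{K+1}\Big(1-\frac{\hat\sigma_K^2}{\lambda_{K+1}}\Big)<h_K,\qquad
\frac{e_K}{e_{K+1}}\le\frac{K+1}{K}\cdot\frac{n-K}{n-K-1}\le4 .
$$

(d) Put $z=\delta K/(n-K)$ and

$$
z_0=1-\hat\sigma_K^2,\qquad z_-=1-\hat\sigma_K^2/\lambda_{K+1},\qquad z_+=1-\hat\sigma_K^2/\lambda_K\le\rho_Kz_- .
$$

The dimension $K$ can win only if $z<z_0$. The ranges $[z_0/4,z_0)$ and $[z_-/2,z_+)$ contribute at most $\log4+\log(2\rho_K)$ to $V_K$.

Suppose $K$ wins elsewhere. Then $z<z_0/4$, and either $z<z_-/2$ or, under Rule 1 only, $z\ge z_+$. By (c) and the formula for $h_{K+1}$, both $K-1$ and $K+1$ are candidates. With $s=s_K$ we thus have $F(K,s)\le F(K\pm1,s)$, that is,

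$$
\phi(\lambda_{K+1}/s)\le\delta\log(1/s)\le\phi(\lambda_K/s).
$$

If $z\ge z_+$, then $s\ge\lambda_K$. This contradicts the display, because $\phi$ is strictly decreasing on $(0,1]$.

If $z<z_-/2$, put $b=\lambda_{K+1}/\hat\sigma_K^2-1$. Then $\lambda_{K+1}/s\ge1+b/2$ and $\lambda_K/s\le1+\rho_Kb$. By the concavity in (b), $L_K/2\le\log(1/s)\le L_K$. Now (5) confines $\delta L_K/\phi(1+b)$ to $[1/4,2\rho_K^2]$. This range contributes at most $\log(8\rho_K^2)$. ∎

### A.8 Proof of Lemma 2

**Lemma 2.** *Let Assumption A hold.*

*(a) We have*

$$
\lambda_n\ge c,\quad \frac{\lambda_{r+1}}{\lambda_n}\le1+C\epsilon,\quad 1-\lambda_n\le C\Big(\epsilon+\frac\theta n\Big),\quad \lambda_1-1\le C(\theta+\epsilon).
$$

*There is a constant $C_0$ such that $\lambda_r-1\ge c\theta$ if $\theta\ge C_0\epsilon$.*

*(b) If $R=o(n)$, then for $k=o(n)$ and $i\le r$,*

$$
\lambda_{n-k}=(1-\epsilon)^2+o_P(\epsilon),\qquad \lambda_{r+1+k}=(1+\epsilon)^2+o_P(\epsilon),
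$$

$$
\lambda_i-1=\theta_i\{1+o_P(1)\}+O_P(\epsilon).
$$

*(c) Put $\gamma_n=qn^{2/3}(1-\epsilon)^{2/3}/\epsilon$. Then $\log\gamma_n=O_P(1)$. If $R/n^{1/3}\to\infty$, then $\gamma_n\to\gamma$ in distribution.*

*(d) $h_{n-1}\sim q/n$ and $u_{n-1}\sim q^2/(4L_{n-1}+2nq)$. If $R=o(n)$, then $u_{n-1}\sim q/(2n)$.*

*(e) Simultaneously for all $b>0$, every interval of length $2b$ contains at most $C(\log^2n+nb/\epsilon)$ of the $\lambda_i$.*

*Proof.* (a,b) On the row space of $Z$, the matrix $Z^T\Sigma Z/m$ is a positive semi-definite perturbation of $Z^TZ/m$ of rank $r$. Hence

$$
\mu_j\le\ell_{n+1-j}\le\mu_{j+r},\qquad j\le n-r. \tag{11}
$$

The perturbation has nonzero eigenvalues $\theta_i\{1+O_P(m^{-1/2})\}$. The leading $r\times r$ block $S_{11}$ of $S$ has eigenvalues $(1+\theta_i)\{1+O_P(m^{-1/2})\}$. The inequalities of Cauchy and Weyl give, for $i\le r$,

$$
1+\theta_i\{1+o_P(1)\}+o_P(\epsilon)\le\ell_i\le\mu_n+\theta_i\{1+o_P(1)\}.
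$$

Finally, $\bar\ell=1+(\theta/n)\{1+o_P(1)\}+O_P(\epsilon/n)$, and $\theta/n=o(\epsilon)$ when $R=o(n)$. Together with (R2), these facts prove (a) and (b).

(c) Write $x_j=\ell_{n+1-j}$. By (11) and (R1), $x_1\sim(1-\epsilon)^2$, so $\gamma_n\sim(x_2-x_1)/\varsigma$. Also

$$
x_2-x_1\le\mu_{r+2}-\mu_1,\qquad x_{r+2}-x_1\ge\mu_{r+2}-\mu_{r+1}.
$$

Applying Proposition 4(a) with $k=j-1$, for $j=2,\dots,r+1$, gives $(x_{r+2}-x_1)/(x_2-x_1)=O_P(1)$. The first claim now follows from (R1).

For the second, put $\Gamma=S_{21}S_{11}^{-1/2}$ and $U=S_{22}-\Gamma\Gamma^T$. The entries of $\Gamma$ are independent $N(0,1/m)$. The matrix $mU$ is white Wishart of order $n-r$ with $m-r$ degrees of freedom [18, Theorem 3.2.10]. Since $\theta/\epsilon\to\infty$, we have $S_{11}\succeq(1+c\theta)I$.

For $0<x\le1$, the number of eigenvalues of $S$ below $x$ equals the number of negative eigenvalues of the Schur complement

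$$
U-xI-x\,\Gamma(S_{11}-xI)^{-1}\Gamma^T .
$$

Uniformly in $x$, the last term has norm $O_P(\epsilon^2/\theta)=O_P(\epsilon/\sqrt{nR})=o_P(\varsigma)$. The two smallest eigenvalues of $S$ and of $U$ lie below $1-c\epsilon$, so they differ by $o_P(\varsigma)$. Apply (R1) to $U$.

(d) We have $h_{n-1}=q/\{(n-1)(1+q)\}$ and

$$
G_{n-1}=2\log(1+q/2)-\log(1+q),\qquad D_{n-1}=L_{n-1}+(n-2)\log(1+q/2).
$$

By (c), $q\to0$, which gives the expansions. If $R=o(n)$, then $L_{n-1}\le C\epsilon=o_P(nq)$.

(e) We follow the resolvent argument of Erdős, Schlein and Yau [11]. Since $\bar\ell\asymp1$, it suffices to count the $\ell_i$.

Delete row and column $i$ of $S$, and let $\nu_l\ge\ell_n\ge c$ be the ordered eigenvalues of the minor. In its eigenbasis, the deleted off-diagonal column has coordinates $(\Sigma_{ii}\nu_l/m)^{1/2}\xi_{il}$. For each $i$, the $\xi_{il}$ are independent standard normal variables. Since $P(\chi^2_k<k/2)\le e^{-k/16}$, a union bound gives $\sum_l\xi_{il}^2\ge k/2$ for every $i$ and every block of $k\ge\log^2n$ consecutive indices $l$.

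Suppose $[s-b,s+b]$ contains $N\ge1+\log^2n$ eigenvalues of $S$. By interlacing it contains at least $N-1$ eigenvalues of each minor. With $\zeta=s+\mathrm ib$, the Schur complement formula gives

$$
|(S-\zeta)^{-1}_{ii}|^{-1}\ge\sum_l\frac{\nu_l\xi_{il}^2\,b}{m|\nu_l-\zeta|^2}\ge\frac{cN}{mb}.
$$

Hence $N\le2b\operatorname{Im}\operatorname{tr}(S-\zeta)^{-1}\le Cnmb^2/N$. As $\sqrt{nm}=n/\epsilon$, this proves (e). ∎

### A.9 Proof of Lemma 3

**Lemma 3.** *Let Assumption A hold, and use Rule 1 or 2.*

*(a) If $R\to\infty$, then $V_r\ge\log R-C$ and $V_K\le C$ for $K<r$.*

*(b) If $R\to\infty$ and $R=o(n)$, then under Rule 1, $e^{V_r}\sim\theta^2/(2rn\phi_+)$.*

*(c) If $R=o(n)$, then $V_K\le\log(1+R)+C$ for $K\le r$. If $R\to0$, then $V_K=\log(e_K/e_{K+1})$ for $K\le r$, also under any cap $K_{\max}>r$.*

*Proof.* (a) By Lemma 2(a), $e_r\asymp\theta$, $L_r\asymp\theta/n$ and $\lambda_r>1$. Under either rule, $r$ is therefore a candidate exactly when $\delta<e_r$. For such $\delta$ and $K<r$, Lemma 1 gives

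$$
F_K-F_r\ge G_r-\Pi_r\ge\frac{c\,\theta^2}{1+\theta}-\frac{C\delta\theta}{n}. \tag{12}
$$

This is positive for $\delta\le c_1\theta$ if $c_1$ is small enough. Hence $V_K\le\log\{e_1/(c_1\theta)\}\le C$.

Now let $K>r$ be a candidate and let $\delta\le c_1\theta$. If $K\ge3r$, Lemma 1(b) gives $\Pi_K-\Pi_r\ge\delta L_r(K/2-r)$. If $K<3r$, then $e_K\ge4^{-2r}e_r$, and after decreasing $c_1$ the same lemma gives $\Pi_K-\Pi_r\ge\delta L_r(K-r-1/2)$. Also $G_k\le\phi(\lambda_{r+1}/\lambda_n)\le C\epsilon^2$ for all $k>r$. In both cases,

$$
F_K-F_r\ge(K-r)(\delta L_r/4-C\epsilon^2).
$$

Since $\epsilon^2/L_r\asymp\theta/R$, the dimension $r$ wins throughout $[C\theta/R,\,c_1\theta]$. This interval lies in the grid, because $u_{n-1}\le q^2/L_r=o_P(\theta/R)$.

(b) Here $\theta=o(n)$, so (12) is positive for all $\delta<e_r$. Also $e_r\sim\theta/r$. Put

$$
a=2n\phi_+/\theta\asymp\theta/R .
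$$

It suffices to show, for each fixed $\eta\in(0,1/2)$, that $r$ loses for $\delta\le(1-\eta)a$ and beats all larger candidates for $\delta\ge(1+\eta)a$.

We have $a/\epsilon\asymp\sqrt{n/R}\to\infty$. Let $\delta\ge a/(4r+4)$. A candidate $K>r$ satisfies $\delta K<E_K\le E_r+C\epsilon K$, so $K\le CR=o(n)$. Since $\epsilon R=o(\theta)$, Lemmas 1(a) and 2(b) give, uniformly for $r<k\le CR+1$,

$$
E_k\sim\theta,\qquad T_k\sim n,\qquad \hat\sigma_k^2=1+o_P(\epsilon),\qquad G_k\sim\phi_+ .
$$

The first three relations also hold for $k=r$. Lemma 1(b) then gives $\Pi_K=(\delta K/n)\{\theta-\delta K/2+o_P(\theta)\}$. Uniformly over these $\delta$ and all candidates $K>r$,

$$
\frac{F_K-F_r}{(K-r)\phi_+}=-1+o_P(1)+\frac\delta a\Big\{2-\frac{\delta(K+r)}{\theta}+o_P(1)\Big\}. \tag{13}
$$

Since $\delta K\le\theta\{1+o_P(1)\}$ and $K\ge r+1$, the expression in braces is at least

$$
1-\frac{\delta r}{\theta}-o_P(1)\ge\frac1{r+1}-o_P(1).
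$$

The first of these bounds makes (13) positive for $(1+\eta)a\le\delta\le2(r+1)a$. The second makes it positive for larger $\delta$.

If $a/(4r+4)\le\delta\le(1-\eta)a$, take the largest candidate $K$. Then $\delta(K+1)\ge E_{K+1}$ and $\delta=o(\theta)$, so $\delta K\sim\theta$ and (13) is negative.

If $\delta<a/(4r+4)$, then $r+1$ is a candidate and

$$
\Pi_{r+1}\le\delta(r+1)L_{r+1}\le\{\tfrac12+o_P(1)\}\phi_+<G_{r+1}.
$$

So $r+1$ beats $r$. Altogether $e^{V_r}\sim e_r/a$, as claimed.

(c) By Lemma 2(b), $\lambda_{r+1}\ge1+\epsilon$. The two rules therefore have the same candidates among $1,\dots,r+1$. For $K\le r$ we have $G_{K+1}\ge c\epsilon^2$ and $L_{K+1}\le C(\theta+\epsilon)/n$. Hence $K+1$ beats $K$ whenever $\delta<\min(e_{K+1},b)$, where $b=cn\epsilon^2/(\theta+\epsilon)$.

Since $e_K/e_{K+1}\le4$ and $e_1/b\le C(R+1/n)$, the first claim follows. If $R\to0$, then $b>e_1$, and each $K\le r$ wins exactly on $[e_{K+1},e_K)$. This interval lies in the grid, because $u_{n-1}<\epsilon\le e_{r+1}$. Only the candidates $1,\dots,r+1$ were used, so a cap above $r$ has no effect. ∎

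### A.10 Proof of Lemma 4

**Lemma 4.** *Let Assumption A hold with $R=o(n)$, and let $J\in\{n-2,n-1\}$. There is $\eta_n=o_P(1)$ with the following property. If $u_{n-1}\le\delta<e_J$ and $F_K(\delta)\le F_J(\delta)$ for some $K<J$, then $|h_J/\delta-1|\le\eta_n$.*

*Proof.* Put $s=s_K$, $s'=s_J$, $N=J-K$ and $t=\delta\log(1/s)$. Both $s$ and $s'$ lie in $(\lambda_n,1)$. By Lemma 2(a), $\delta\le C\epsilon/n$ and $t\le C\delta\epsilon=o(1)$. From (2),

$$
F_K=F(J,s)+\sum_{i=K+1}^{J}\phi(\lambda_i/s)-Nt,\qquad
F(J,s)=F_J+\frac{T_J}{s'}\,\phi(s'/s).
$$

As $T_J/s'\ge\lambda_n\ge c$, the hypothesis gives

$$
\sum_{i=K+1}^{J}\phi(\lambda_i/s)+c\,\phi(s'/s)\le Nt. \tag{14}
$$

At least half of the $N$ terms in the sum are at most $2t$. The corresponding eigenvalues lie within $C\sqrt{\delta\epsilon}$ of $s$. By Lemma 2(e),

$$
N\le C\big(\log^2n+n\sqrt{\delta/\epsilon}\big).
$$

Put $z=\epsilon/(n^2\delta)$. By Lemma 2(c,d), $z\le\epsilon/(n^2u_{n-1})=O_P(n^{-1/3})$. Therefore, uniformly in $\delta$ and $K$,

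$$
\frac{Nt}{(n\delta)^2}\le C\big(z\log^2n+\sqrt z\big)=o_P(1).
$$

Since $n\delta\le C$, inequality (14) shows that $|\lambda_J-s|$ and $|s'-s|$ are both $o_P(n\delta)$. Finally, $T_J\le2$ and

$$
h_J-\delta=\frac{T_J}{J}\Big(\frac1{s'}-\frac1{\lambda_J}\Big)=o_P(\delta),
$$

again uniformly. ∎

## References

[1] S. C. Ahn and A. R. Horenstein. Eigenvalue ratio test for the number of factors. *Econometrica* 81, 2013.

[2] P. Auer and D. Gervini. Choosing principal components: a new graphical method based on Bayesian model selection. *Comm. Statist. Simulation Comput.* 37, 2008.

[3] Z. Bai, K. P. Choi and Y. Fujikoshi. Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Ann. Statist.* 46, 2018.

[4] Z. Bai and J. Yao. Central limit theorems for eigenvalues in a spiked population model. *Ann. Inst. H. Poincaré Probab. Statist.* 44, 2008.

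[5] Z. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.* 16, 1988.

[6] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[7] J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97, 2006.

[8] W. Q. Deng and R. V. Craiu. Data distillery: effective dimension estimation via penalized probabilistic PCA. arXiv:1803.07548.

[9] W. Q. Deng and R. V. Craiu. Exploring dimension learning via a penalized probabilistic principal component analysis. *J. Stat. Comput. Simul.* 93, 2023.

[10] M. Drton, A. McCormack and D. Windisch. Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513, 2026.

[11] L. Erdős, B. Schlein and H.-T. Yau. Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. *Ann. Probab.* 37, 2009.

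[12] O. N. Feldheim and S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* 20, 2010. Theorem numbers follow arXiv:0812.1961.

[13] P. Graczyk and P. Sawyer. Sharp estimates for W-invariant Dunkl and heat kernels in the $A_n$ case. *Bull. Sci. Math.* 186, 2023. Theorem numbers follow arXiv:2111.13529.

[14] M. Hallin and R. Liška. Determining the number of factors in the general dynamic factor model. *J. Amer. Statist. Assoc.* 102, 2007.

[15] S. G. G. Johnston. Log-concavity and concentration bounds for β-ensemble gaps. arXiv:2601.04869, 2026.

[16] S. Kritchman and B. Nadler. Determining the number of components in a factor model from limited noisy data. *Chemometr. Intell. Lab. Syst.* 94, 2008.

[17] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1, 1967.

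[18] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[19] H. Nguyen, T. Tao and V. Vu. Random matrices: tail bounds for gaps between eigenvalues. *Probab. Theory Related Fields* 167, 2017.

[20] A. Onatski. Testing hypotheses about the number of factors in large factor models. *Econometrica* 77, 2009.

[21] A. Onatski, M. J. Moreira and M. Hallin. Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42, 2014.

[22] D. Passemier and J. Yao. Estimation of the number of spikes, possibly equal, in the high-dimensional case. *J. Multivariate Anal.* 127, 2014.

[23] M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *J. R. Stat. Soc. Ser. B* 61, 1999.
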